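# Counting the Atoms of the Spectral $(k,p)$-Support Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unit ball of the spectral $(k,p)$-support norm is generated by matrices of rank at most $k$, and a conditional gradient method collects one such atom per iteration. In this paper we determine what can be achieved with $T$ atoms. For $1<p\le\infty$, and matrices whose smaller dimension is $r>k$, the worst case error over convex objectives with $L$-Lipschitz gradient is exactly
$$\frac{L}{2k^{2/p}}\max_{0\le j\le \min(k,r-k)}\Big(\frac jT-\frac{j^2}{j+\max(k,r-k)}\Big).$$
In particular, the Carathéodory number of the set of atoms is $\max(k,r-k)+1$. For $1<p<\infty$ we also find, up to an absolute constant factor, the number of atoms needed by each individual matrix. It is given by an explicit condition on the decay of the singular values and does not depend on $p$. The main step shows that, at the cost of a constant factor in the number of summands, Horn's inequalities for an average of projections of equal rank follow from $r$ simple inequalities.

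**Keywords.** $k$-support norm, Frank-Wolfe method, lower bounds, Carathéodory number, Horn's inequalities, fusion frames.

## 1 Introduction

Many regularizers for matrix learning are defined by decomposing a matrix into simple pieces, or atoms. The number of pieces matters, since a conditional gradient method finds them one at a time. For the trace norm this number is the rank, and the singular value decomposition gives a shortest optimal decomposition.

McDonald, Pontil and Stamos [17] introduced the *spectral $(k,p)$-support norm*, whose atoms are the matrices of rank at most $k$ and Schatten $p$-norm at most one. They computed the norm and solved the constrained learning problem by the Frank-Wolfe method, with error $O(1/T)$ after $T$ iterations. We ask how many atoms their description of the unit ball requires, and how far this rate could be improved by any method which combines atoms.

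Properties of an orthogonally invariant norm can usually be read off from the corresponding vector norm. This fails for the number of atoms. A diagonal matrix of arbitrarily large order $r$ may need $r$ diagonal atoms and yet be the average of five atoms with different singular vectors. Our problem is therefore one about sums of noncommuting projections.

Our results are as follows: i) we reduce the problem to averages of projections, and we derive an estimate satisfied by every Horn inequality for such averages (Section 3); ii) we determine the number of atoms of every matrix from its spectral decay, up to an absolute constant factor (Section 4); iii) we compute the exact worst case error of the best combination of $T$ atoms, for all $T$, $k$ and $p>1$ (Section 5); and iv) we show that the Frank-Wolfe algorithm of [17] can miss this error by a factor of order $T$ (Section 5.1). Section 6 gives examples. Auxiliary results are proved in the appendix.

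**Notation.** Matrices are real and of size $d\times m$. We assume without loss of generality that $r=d\le m$, and we identify an $r\times r$ matrix with a $d\times m$ matrix by appending zero columns. We fix $1\le k<r$ and set
$$\kappa=\min(k,r-k),\qquad n=\max(k,r-k).$$
Singular values and spectra are listed in nonincreasing order. We write $\|\cdot\|_p$ for the Schatten $p$-norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbb N_r=\{1,\dots,r\}$ and $a_+=\max(a,0)$. All projections are orthogonal. A function is $L$-smooth if its gradient is $L$-Lipschitz in the Frobenius norm. The symbol $\asymp$ denotes equality up to absolute constant factors.

## 2 Background and Previous Work

We call $S$ an *atom* if $\operatorname{rank}(S)\le k$ and $\|S\|_p\le1$. The unit ball $\mathcal B$ of $\|\cdot\|_{(k,p)}$ is the convex hull of the atoms, and the dual norm $\|\cdot\|_{(k,p),*}$ is the $\ell_{p/(p-1)}$-norm of the $k$ largest singular values [17]. The case $p=2$ is the $k$-support norm of [1] applied to the spectrum. We let $\mathcal B_T$ be the compact set of convex combinations of $T$ atoms.

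Lower bounds for conditional gradient methods based on counting atoms are due to Clarkson [8], Jaggi [11] and Lan [15]. They rest on the fact that a combination of $T\le r$ vertices of the simplex in $\mathbb R^r$ has squared distance at least $1/T-1/r$ from its center. This gives the lower bound in our formula for $k=1$. Recent lower bounds such as [10] concern strongly convex sets, whereas $\mathcal B$ has flat faces.

A symmetric matrix with spectrum in $[0,1]$ and trace $k$ is a convex combination of $r$ commuting projections of rank $k$, a fact used in online PCA [20]. Choi and Wu [7] showed that $\lfloor\log_2r\rfloor+2$ projections suffice when the ranks are unrestricted, and they also studied projections of a common rank. We have not found the sharp value $n+1$ for prescribed $k$ in the literature.

Sums of projections equal to a multiple of the identity, or tight fusion frames, were classified in [14, 6, 3], and the closest approximations to them were studied in [5, 16]. For other spectra, sufficient conditions appear in [4, 18]. In particular, Rabanovich [18] proved that a Hermitian matrix with integer trace and spectrum in $[1+\frac1{T-3},\,T-1-\frac1{T-3}]$ is a sum of $T$ projections. Our criterion applies to all spectra, and it is both necessary and sufficient up to a constant factor in $T$.

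An exact but recursive criterion is provided by the solution of Horn's problem, due to Klyachko [12] and Knutson and Tao [13]. We use the following form, see [9, Theorems 1–3 and 17]. For $K=\{i_1<\dots<i_u\}$ let $\lambda(K)=(i_u-u,\dots,i_1-1)$. We call subsets $(K_1,\dots,K_T;K)$ of $\mathbb N_r$, of a common size $1\le u<r$, a *Horn tuple* if $\lambda(K_1),\dots,\lambda(K_T)$ and $\lambda(K)$ are the spectra of $T$ real symmetric $u\times u$ matrices and of their sum.

**Theorem 1.** *Nonincreasing vectors $a^1,\dots,a^T,c\in\mathbb R^r$ are the spectra of $T$ real symmetric matrices and of their sum if and only if $\sum_ic_i=\sum_\nu\sum_ia_i^\nu$ and, for every Horn tuple,*
$$\sum_{i\in K}c_i\le\sum_{\nu=1}^T\sum_{i\in K_\nu}a^\nu_i .$$

## 3 The Length of a Matrix

In this section we define the analog of the rank for the $(k,p)$-support norm and relate it to averages of projections.

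**Definition 2.** The *length* $N(W)$ of a nonzero matrix $W$ is the least $T$ for which
$$W=\sum_{\nu=1}^TV_\nu,\qquad \operatorname{rank}(V_\nu)\le k,\qquad\sum_{\nu=1}^T\|V_\nu\|_p=\|W\|_{(k,p)}.$$
Equivalently, it is the least $T$ such that $W/\|W\|_{(k,p)}\in\mathcal B_T$.

Let $\mathcal H$ be the set of nonincreasing vectors in $[0,1]^r$ with sum $k$. Let $\mathcal S_T\subseteq\mathcal H$ be the set of spectra of averages of $T$ projections of rank $k$. Our first observation is that unequal weights never help.

**Proposition 3.** *The set $\mathcal S_T$ is convex, and it contains the spectrum of every convex combination of $T$ projections of rank $k$.*

Projections enter through the faces of the unit ball.

**Proposition 4.** *Let $p\in(1,\infty]$ and $G=\operatorname{diag}(g)$, where $g$ is nonnegative and nonincreasing and $g_k>0$. Suppose that $\{i:g_i=g_k\}=\{a+1,\dots,a+b\}$. The atoms which maximize $\langle G,\cdot\rangle$ are exactly the matrices*
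$$\operatorname{diag}(c_1,\dots,c_a)\oplus c_kP\oplus0,$$
*where $P$ is a projection of rank $k-a$ on $\mathbb R^b$ and $c_i=(g_i/\|G\|_{(k,p),*})^{1/(p-1)}$. For $p=\infty$ we read $c_i=1$.*

Matrices of rank at most $k$ have length one. Let $W$ have rank greater than $k$. By orthogonal invariance we may take $W=\operatorname{diag}(\sigma)$. There is a unique $\theta>0$ such that the vector
$$x_i=\min(1,\sigma_i/\theta),\qquad i\in\mathbb N_r,$$
has sum $k$. We call $x\in\mathcal H$ the *profile* of $W$. The same vector serves as the sampling probabilities in unbiased sparsification [19]. We have
$$W=W_0+\theta\operatorname{diag}(x),\qquad W_0=\operatorname{diag}\big((\sigma_i-\theta)_+\big).$$
Let $\ell<k$ be the number of singular values greater than $\theta$, and let $\rho$ be the $\ell_p$-norm of $(\sigma_1,\dots,\sigma_\ell,\theta,\dots,\theta)\in\mathbb R^k$.

**Proposition 5.** *Let $p\in(1,\infty]$.*

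1. *If $z\in[0,1]^r$ has sum $k$ and $z_1=\dots=z_\ell=1$, then $W_0+\theta\operatorname{diag}(z)\in\rho\mathcal B$. If moreover $z\in\mathcal S_T$, this matrix lies in $\rho\mathcal B_T$.*
2. *We have $\|W\|_{(k,p)}=\rho$.*
3. *If $p<\infty$, then $N(W)=\min\{T:x\in\mathcal S_T\}$.*

The second statement is the formula for the norm given in [17]. The third shows that the length is the same for all $p\in(1,\infty)$.

### 3.1 Horn's Inequalities for Projections

Given a Horn tuple, let $e$ be the mean of the numbers $e_\nu=|K_\nu\cap\mathbb N_k|$. By Theorem 1, a vector $x\in\mathcal H$ lies in $\mathcal S_T$ if and only if
$$\sum_{i\in K}x_i\le e\quad\text{for every Horn tuple.}\tag{3.1}$$
Let $A(y)=|K\cap\{1,\dots,y\}|$ for integers $y\ge0$. We interpolate $A$ linearly, set $A(y)=y$ for $y<0$, and let $B(y)=y-A(y)$. Both functions are nondecreasing and 1-Lipschitz. The next estimate is all that we need to know about Horn tuples.

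**Proposition 6.** *For every Horn tuple and all real $y\le k\le y'$,*
$$\big(A(y')-A(y)\big)\big(B(y')-B(y)\big)\ \ge\ T\,\big(A(y')-e\big)_+\big(k-e-B(y)\big)_+.\tag{3.2}$$
*In particular, $A(k)\le e$.*

A first consequence concerns nearly flat spectra. It is close to the results of [6, 18].

**Corollary 7.** *If $x\in\mathcal H$ and $Tx_r(1-x_1)\ge1$, then $x\in\mathcal S_T$.*

*Proof.* If (3.1) fails for a tuple of size $u$, then $u-e>u(1-x_1)$ and $k-e>(r-u)x_r$. Hence $T(u-e)(k-e)>u(r-u)$, which contradicts (3.2) for $y=0$ and $y'=r$. $\square$

## 4 Computing the Length

In this section we compute the length by comparing the decay of the profile on the two sides of the index $k$. With the convention that $x_i=1$ for $i\le0$ and $x_i=0$ for $i>r$, define the deficit and the excess
$$D(j)=\sum_{i=k-j+1}^k(1-x_i),\qquad E(j)=\sum_{i=k+1}^{k+j}x_i.$$
Both increase to the same limit $w=\sum_{i>k}x_i>0$. Let $\tau(W)$ be the least positive integer $\tau$ such that
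$$E(\tau j)\ge D(j)\quad\text{and}\quad D(\tau j)\ge E(j)\qquad\text{for all integers }j\ge1.\tag{4.1}$$
It suffices to check the first inequality for $j\le k$ and the second for $j\le r-k$, so these are $r$ conditions.

**Theorem 8.** *Let $p\in(1,\infty)$. For every matrix $W$ of rank greater than $k$,*
$$\tau(W)+1\ \le\ N(W)\ \le\ 1000\,\tau(W).$$

The proof uses the following lemma.

**Lemma 9.** *Let $\tau\ge1$ and $T\ge1000\tau$. Let $s,t$ be nondecreasing 1-Lipschitz functions on $[0,\infty)$ which vanish at zero and satisfy*
$$\big(a-s(a)+t(b)\big)\big(b-t(b)+s(a)\big)\ge T\,s(a)\,t(b)\qquad\text{for all }a,b\ge0.\tag{4.2}$$
*Let $\pi:[0,a_0]\to[0,b_0]$ be an increasing bijection with $y/\tau\le\pi(y)\le\tau y$. Then there are nonnegative measurable functions $\chi,\tilde\chi$ with $\chi+\tilde\chi\circ\pi\le1$ such that*
$$s(a)\le\int_0^a\chi\quad(a\le a_0),\qquad t(b)\le\int_0^b\tilde\chi\quad(b\le b_0).$$

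*Proof of Theorem 8.* By Proposition 5 it suffices to bound the least $T$ with $x\in\mathcal S_T$.

Suppose first that $X=\operatorname{diag}(x)$ is the average of projections $P_1,\dots,P_T$ of rank $k$. Fix $j\le k$ and let $V$ be the span of the first $k-j$ coordinate vectors. The range of each $P_\nu$ contains a $j$-dimensional subspace of $V^\perp$. The sum $U$ of these subspaces has dimension at most $Tj$, and the compression of $X$ to $U$ has trace at least $j$. Ky Fan's maximum principle on $V^\perp$ gives
$$j\le\sum_{i=k-j+1}^{k-j+Tj}x_i=j-D(j)+E\big((T-1)j\big).$$
Applying this argument to $I-X$ exchanges $D$ and $E$. Hence (4.1) holds with $\tau=T-1$, which proves the lower bound.

For the upper bound let $\tau=\tau(W)$ and $T=1000\tau$. We verify (3.1). The numbers $\omega_y=x_y-x_{y+1}$, for $0\le y\le r$, are nonnegative and sum to one. The linear interpolations of $D$ and $E$ are the concave functions
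$$D(y)=\sum_{a=1}^k\omega_{k-a}\min(a,y),\qquad E(y)=\sum_{b=1}^{r-k}\omega_{k+b}\min(b,y).$$
They increase strictly until they reach $w$, at points $a_0$ and $b_0$ respectively. In (4.1) the left sides are concave in $j$ and the right sides are linear between consecutive integers, so (4.1) holds for all real $j\ge0$. It follows that the bijection $\pi=E^{-1}\circ D$ from $[0,a_0]$ to $[0,b_0]$ satisfies $y/\tau\le\pi(y)\le\tau y$.

Fix a Horn tuple and define
$$s(a)=\big(k-e-B(k-a)\big)_+,\qquad t(b)=\big(A(k+b)-e\big)_+.$$
These functions are nondecreasing and 1-Lipschitz, and they vanish at zero because $A(k)\le e$. If $s(a)t(b)=0$, then (4.2) is trivial. Otherwise
$$A(k+b)-A(k-a)=a-s(a)+t(b),\qquad B(k+b)-B(k-a)=b-t(b)+s(a),$$
and (4.2) is the inequality (3.2). Thus Lemma 9 applies.

We have $A(k-a)-e\le s(a)-a$, $A(k+b)-e\le t(b)$ and $\sum_aa\,\omega_{k-a}=w$. Moreover, $\omega_{k-a}=0$ for $a>a_0$ and $\omega_{k+b}=0$ for $b>b_0$. Therefore
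$$\begin{aligned}
\sum_{i\in K}x_i-e&=\sum_{y=0}^r\omega_y\big(A(y)-e\big)\le\sum_a\omega_{k-a}s(a)+\sum_b\omega_{k+b}t(b)-w\\
&\le\int_0^{a_0}\chi\,dD+\int_0^{b_0}\tilde\chi\,dE-w=\int_0^{a_0}(\chi+\tilde\chi\circ\pi)\,dD-w\le0.
\end{aligned}$$
This is (3.1), so $x\in\mathcal S_T$. $\square$

## 5 Optimization

In this section we consider the minimization of a convex function $f$ over $\mathcal B$. For a ball of radius $\alpha$, all errors below are multiplied by $\alpha^2$.

Suppose that a method starts at zero, or discards its starting point, and returns a convex combination of the atoms produced by $T$ calls to the linear oracle. Its output lies in $\mathcal B_T$. This covers the algorithm of [17] and its line search, away step and fully corrective variants. The worst case error of every such method is at least
$$\Delta_T=\sup\Big\{\min_{\mathcal B_T}f-\min_{\mathcal B}f\ :\ f\text{ convex and }L\text{-smooth}\Big\}.$$
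For integers $1\le j\le j'$ define
$$\Phi_T(j,j')=\max_{i\in\{0,\dots,j\}}\Big(\frac iT-\frac{i^2}{i+j'}\Big),$$
which is nondecreasing in both $j$ and $j'$.

**Theorem 10.** *For every $p\in(1,\infty]$ and $T\ge1$,*
$$\Delta_T=\frac L2\,k^{-2/p}\,\Phi_T(\kappa,n).$$
*The supremum is unchanged if $f$ is restricted to the functions $\frac L2\|X-Y\|_F^2$.*

Thus the worst case already occurs for the square loss with every entry observed. We reduce the upper bound to flat spectra, for which we have the following result.

**Lemma 11.** *Let $1\le j\le j'$, $b=j+j'$ and $T\ge1$. There is an average $Z$ of $T$ projections of rank $j$ on $\mathbb R^b$ such that $\|Z-\frac jbI\|_F^2\le\Phi_T(j,j')$.*

Passing to complements gives the same bound for projections of rank $j'$ and the target $\frac{j'}bI$.

*Proof of Theorem 10.* We begin with the upper bound. Let $W$ minimize $f$ over $\mathcal B$. If its rank is at most $k$, then it is an atom, since $\|W\|_p\le\|W\|_{(k,p)}$. Otherwise write $W=W_0+\theta\operatorname{diag}(x)$ as in Section 3. Since $k^{1/p}\theta\le\rho\le1$, we have $\theta\le k^{-1/p}$.

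The polytope $\mathcal H$ is a hyperplane section of the simplex $1\ge x_1\ge\dots\ge x_r\ge0$. One of its vertices consists of $k$ ones followed by zeros, and it lies in $\mathcal S_T$. Every other vertex has the form
$$v=\Big(\underbrace{1,\dots,1}_{k-a},\underbrace{\tfrac a{a+b},\dots,\tfrac a{a+b}}_{a+b},0,\dots,0\Big),\qquad1\le a\le k,\quad1\le b\le r-k.$$
Here $\min(a,b)\le\kappa$ and $\max(a,b)\le n$. Replacing the middle block by the spectrum given by Lemma 11, we obtain $z^v\in\mathcal S_T$ with $\|z^v-v\|_2^2\le\Phi_T(\kappa,n)$. For the first vertex we take $z^v=v$. In all cases $z^v$ agrees with $v$ wherever $v$ equals $0$ or $1$.

Write $x$ as a convex combination of vertices $v$, and let $z$ be the same combination of the $z^v$. Then $z\in\mathcal S_T$ by Proposition 3, $\|z-x\|_2^2\le\Phi_T(\kappa,n)$, and $z_i=x_i$ whenever $x_i\in\{0,1\}$. By Proposition 5, the matrix $Z=W_0+\theta\operatorname{diag}(z)$ lies in $\rho\mathcal B_T\subseteq\mathcal B_T$.

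For small $\epsilon>0$ the vector $x-\epsilon(z-x)$ lies in $[0,1]^r$, has sum $k$ and begins with $\ell$ ones. Hence $W-\epsilon(Z-W)\in\mathcal B$, and the optimality of $W$ gives $\langle\nabla f(W),Z-W\rangle=0$. By smoothness,
$$f(Z)-f(W)\le\frac L2\theta^2\|z-x\|_2^2\le\frac L2k^{-2/p}\Phi_T(\kappa,n).$$

For the lower bound fix $j\in\mathbb N_\kappa$ and set $b=j+n$. Let $a=k-j$ if $k\le r-k$, and $a=0$ otherwise. Then $a+b\le r$, and $k-a$ equals $j$ or $n$. For $\epsilon>0$ let $G=(1+\epsilon)I_a\oplus I_b\oplus0$, and let $\mathcal F$ be the face of $\mathcal B$ on which $\langle G,\cdot\rangle$ is maximal. With the notation of Proposition 4,
$$W=c_1I_a\oplus c_k\tfrac{k-a}bI_b\oplus0\in\mathcal F.$$
For $M>0$ consider
$$f_M(X)=\frac L2\|X-W\|_F^2+M\langle G,W-X\rangle.$$
Up to a constant this has the form $\frac L2\|X-Y\|_F^2$, and its minimum over $\mathcal B$ is zero. The second term is nonnegative on $\mathcal B$ and vanishes exactly on $\mathcal F$. By compactness, as $M\to\infty$,
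$$\min_{\mathcal B_T}f_M\ \longrightarrow\ \frac L2\min_{X\in\mathcal B_T\cap\mathcal F}\|X-W\|_F^2.$$

Every atom which has positive weight in such an $X$ lies in $\mathcal F$. We apply Proposition 4, and pass to complementary projections if $k-a\ne j$. This gives projections $P_\nu$ of rank $j$ on $\mathbb R^b$ and convex weights $\gamma_1,\dots,\gamma_T$ such that
$$\frac{\|X-W\|_F^2}{c_k^2}=\Big\|\sum_\nu\gamma_\nu P_\nu\Big\|_F^2-\frac{j^2}b\ \ge\ j\sum_\nu\gamma_\nu^2-\frac{j^2}b\ \ge\ \frac jT-\frac{j^2}{j+n},$$
where we used $\langle P_\mu,P_\nu\rangle\ge0$. Finally, $c_k\to k^{-1/p}$ as $\epsilon\to0$. Maximizing over $j$, and noting that the error is nonnegative, completes the proof. $\square$

**Corollary 12.** *Let $p\in(1,\infty]$. Then $\mathcal B_T=\mathcal B$ if and only if $T\ge\max(k,r-k)+1$. Furthermore, for $T\le n/2$,*
$$\Delta_T\asymp L\,k^{-2/p}\min\Big(\frac\kappa T,\frac r{T^2}\Big).$$

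*Proof.* Taking $f=\frac L2\|\cdot-W\|_F^2$ with $W\in\mathcal B$ shows that $\mathcal B_T=\mathcal B$ if and only if $\Delta_T=0$. This holds if and only if $T\ge1+n/i$ for all $i\in\mathbb N_\kappa$, that is $T\ge n+1$.

Since $i+n\le r$, we have $\Phi_T(\kappa,n)\le\min(\kappa/T,\,r/(4T^2))$. The choice $i=\min(\kappa,\lfloor n/(2T)\rfloor)$ gives $\Phi_T(\kappa,n)\ge i/(2T)\ge\frac1{16}\min(\kappa/T,\,r/T^2)$. $\square$

### 5.1 The Frank-Wolfe Algorithm

Algorithm 1 of [17] uses step size $2/(\nu+2)$ at iteration $\nu=0,1,\dots$. For $p\ge2$ the squared diameter of $\mathcal B$ is $4k^{1-2/p}$, so the standard analysis [11] bounds the error by $8Lk^{1-2/p}/(T+2)$. By Corollary 12, no conditional gradient method improves on this by more than a constant factor while $T\le r/(4k)$.

For $T\ge r/\kappa$ the best combination of $T$ atoms has the smaller error $O(Lk^{-2/p}r/T^2)$. The algorithm need not attain it.

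**Proposition 13.** *Let $p=\infty$, let $k$ be even and let $d=m=2k$, so that $\Delta_T\le Lk/(4T^2)$. For every $T\ge1$ there are an $L$-smooth convex quadratic and a starting point for which the $T$-th iterate of the algorithm has error at least $Lk/(2T+2)$.*

## 6 Examples

In this section we illustrate the results for $p\in(1,\infty)$.

**Impact of the Decay.** The experiments in [17] use exponentially decaying spectra. Let $\sigma_i=\exp(-\beta i)$ for $i\in\mathbb N_r$, where $0<\beta\le1$, and let $k\le r/2$. Then
$$N(W)\asymp r\max(\beta,1/k).$$
Thus a steeper spectrum requires more atoms, and increasing $k$ beyond $1/\beta$ does not change the order of the length.

To see this, let $j=k-\ell$. The entries $x_{\ell+1},\dots,x_r$ are at most one and form a geometric sequence with sum $j$, so $j\le\min(k,2/\beta)$. If $\ell=0$, then $j=k$. Otherwise $x_{\ell+1}\ge\exp(-1)$, and summing the leading terms gives $j\ge\exp(-2)\min(k,1/\beta)$. Hence $j\asymp\min(k,1/\beta)$.

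Comparing the $j$ entries after position $k$ with the $j$ entries up to it gives $w\ge\exp(-2)(j-w)$, so $w\asymp j$. Since $D(j)=w$ and $E(y)<w$ for $y<n$, we have $\tau(W)\ge n/j$. By concavity, both $D(y)$ and $E(y)$ lie between $w\min(1,y/n)$ and $\min(w,y)$, so $\tau(W)\le\lceil n/w\rceil$. The claim follows from Theorem 8.

**Vectors and Matrices.** Let $r=2k$ and let every $\sigma_i$ be within ten percent of the mean singular value. The profile lies in $[0.45,0.55]^r$, so $N(W)\le5$ by Corollary 7. An optimal decomposition into diagonal matrices, on the other hand, expresses $x$ as a convex combination of $0/1$ vectors, by the proof of Proposition 5. The profiles fill a set of dimension $r-1$, so for almost every such $\sigma$ this requires $r$ terms.

## 7 Conclusion

We computed the exact worst case error of a combination of $T$ atoms of the spectral $(k,p)$-support norm, and we determined the length of every matrix up to a constant factor. The lower bounds apply to all methods which return convex combinations of atoms. The matching upper bounds are existence statements, and we do not give an efficient projection-free method which attains them. Finding such a method, and the best constant in Theorem 8, which we have not tried to optimize, remain open problems.

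## A Appendix

This appendix contains the remaining proofs.

### A.1 Proof of Proposition 3

Consider the pairs $(\gamma,x)$ such that $\gamma$ is a probability vector and $x$ is the spectrum of $\sum_{\nu=1}^T\gamma_\nu P_\nu$ for some projections of rank $k$. The spectrum of $\gamma_\nu P_\nu$ is linear in $\gamma_\nu$, so by Theorem 1 these pairs form a convex set. Its section at the uniform vector $\gamma$ is $\mathcal S_T$, which is therefore convex. The set is also invariant under permutations of $\gamma$. Averaging over these permutations makes $\gamma$ uniform and leaves $x$ unchanged. $\square$

### A.2 Proof of Proposition 4

For an atom $S$, the inequalities of von Neumann and Hölder give
$$\langle G,S\rangle\le\sum_{i=1}^kg_i\sigma_i(S)\le\|G\|_{(k,p),*}.$$
Since $g_k>0$, the second inequality is tight if and only if $\sigma_i(S)=c_i$ for $i\le k$. The first is tight if and only if $G$ and $S$ have a simultaneous ordered singular value decomposition. The left and right singular vectors of $G$ for a positive singular value coincide. Hence the maximizers are the matrices $\sum_{i\le k}c_iu_iu_i^\top$, where the $u_i$ are orthonormal and $Gu_i=g_iu_i$. As $c_i$ is a function of $g_i$, these are the stated matrices. $\square$

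### A.3 Proof of Proposition 5

The vector $z$ is a convex combination of $0/1$ vectors with $k$ ones, so $\operatorname{diag}(z)$ is a convex combination of projections of rank $k$. If $z\in\mathcal S_T$, then $T$ projections suffice. In any such combination, each projection $P$ of positive weight fixes the first $\ell$ coordinate vectors. Thus $W_0+\theta P$ has rank $k$ and nonzero singular values $\sigma_1,\dots,\sigma_\ell,\theta,\dots,\theta$. This proves the first statement, and taking $z=x$ gives $\|W\|_{(k,p)}\le\rho$.

If $p=\infty$, then $\rho=\sigma_1$ when $\ell\ge1$, and $\rho=\|W\|_1/k$ when $\ell=0$. Both quantities are lower bounds on the norm. If $p<\infty$, let $G=\operatorname{diag}(\max(\sigma_i,\theta)^{p-1})$. Since $\sum_{i>\ell}\sigma_i=(k-\ell)\theta$, we have $\langle G,W\rangle=\rho^p$, while $\|G\|_{(k,p),*}=\rho^{p-1}$. This proves the second statement.

The first two statements give $N(W)\le T$ whenever $x\in\mathcal S_T$. Conversely, let $W=\sum_{\nu=1}^TV_\nu$ be as in Definition 2, with nonzero terms. Then
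$$\rho^p=\sum_\nu\langle G,V_\nu\rangle\le\rho^{p-1}\sum_\nu\|V_\nu\|_p=\rho^p,$$
so each atom $V_\nu/\|V_\nu\|_p$ maximizes $\langle G,\cdot\rangle$. By Proposition 4, with $a=\ell$ and $b=r-\ell$, it equals $(W_0+\theta P_\nu)/\rho$ for a projection $P_\nu$ of rank $k$. Hence $\operatorname{diag}(x)=\sum_\nu(\|V_\nu\|_p/\rho)P_\nu$, and $x\in\mathcal S_T$ by Proposition 3. $\square$

### A.4 Proof of Proposition 6

Let $M$ be positive semidefinite of order $u$. For an integer $0\le l\le u$ and a real $c\ge0$, let $\Psi_{l,c}(M)$ be the sum of $(\lambda-c)_+$ over the $l$ smallest eigenvalues $\lambda$ of $M$. By interlacing,
$$\Psi_{l,c}(M)=\min_{\dim V=l}\operatorname{tr}(M_V-cI)_+,$$
where $M_V$ is the compression of $M$ to $V$. For positive semidefinite $M$ and $M'$, the spectrum of $M\oplus M'$ is majorized by that of $(M+M')\oplus0$. This gives Rotfel'd's inequality [2, Ch. IV],
$$\operatorname{tr}(M+M'-cI)_+\ge\operatorname{tr}(M-cI)_++\operatorname{tr}(M'-cI)_+.$$
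Applying it to compressions shows that $\Psi_{l,c}$ is superadditive.

We use this for the matrices in the definition of a Horn tuple, which are positive semidefinite. The entries of $\lambda(K)$ are the numbers $B(i)$ for $i\in K$. All but the $e_\nu$ smallest entries of $\lambda(K_\nu)$ are at least $k-e_\nu$. Therefore, for integers $0\le y'\le r$ and $l=A(y')$,
$$\int_0^{y'}\big(B(\zeta)-c\big)_+\,dA(\zeta)\ \ge\ \sum_{\nu=1}^T\big(A(y')-e_\nu\big)_+(k-e_\nu-c)_+.$$
Both sides are linear in $y'$ between consecutive integers, so the inequality holds for all real $y'\in[0,r]$.

Take $c=B(y)$ with $0\le y\le y'$. The left side is then at most $(A(y')-A(y))(B(y')-B(y))$. Each term on the right is a product of two nonnegative, nonincreasing, convex functions of $e_\nu$, and so it is convex in $e_\nu$. Jensen's inequality gives (3.2) for $0\le y\le k\le y'\le r$.

Moving $y$ below $0$ or $y'$ above $r$ leaves the right side of (3.2) unchanged and cannot decrease the left side. Finally, $y=y'=k$ gives $0\ge T(A(k)-e)_+^2$. $\square$

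### A.5 Proof of Lemma 9

For $y>0$ define
$$\phi(y)=\min\Big\{1,\frac{4\,(s(4y)-s(y/4))}y\Big\},\qquad\psi(y)=\min\Big\{1,\frac{4\,(t(4y)-t(y/4))}y\Big\},$$
and let
$$\chi=\min\big\{\phi,\ \max\{\tfrac12,1-\psi\circ\pi\}\big\},\qquad\tilde\chi=\min\big\{\psi,\ \max\{\tfrac12,1-\phi\circ\pi^{-1}\}\big\}.$$
If $\psi(\pi(y))\le\frac12$, then $\chi(y)\le1-\psi(\pi(y))\le1-\tilde\chi(\pi(y))$. The case $\phi(y)\le\frac12$ is symmetric. In the remaining case $\chi(y)=\tilde\chi(\pi(y))=\frac12$. Hence $\chi+\tilde\chi\circ\pi\le1$.

By symmetry it remains to prove that $\int_0^a\chi\ge s(a)$ for $0<a\le a_0$. Partition $(0,a]$ into the intervals $(c/2,c]$, where $c=a,a/2,a/4,\dots$, and let
$$\delta_c=\frac{s(c)-s(c/2)}{c/2}.$$
For $y\in[c/4,c]$ the interval $[y/4,4y]$ contains $[c/2,c]$, so
$$\phi(y)\ge\min(1,2\delta_c).\tag{A.1}$$
If $\delta_c<\frac12$, then $\chi\ge\min(\phi,\frac12)\ge\delta_c$ on $(c/2,c]$, and so $\int_{c/2}^c\chi\ge s(c)-s(c/2)$. If this is the case for every $c$, we conclude by summing. Otherwise let $c$ be the largest value with $\delta_c\ge\frac12$. It suffices to show that $\int_0^c\chi\ge s(c)$.

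Let $g=c-s(c)$. By (A.1), $\phi=1$ on $[c/4,c]$. The function $y-s(y)$ takes values in $[0,g]$ on $[0,c]$. Hence for $g/3<y\le c/4$ we have
$$s(4y)-s(y/4)\ge\tfrac{15}4y-g\ge\tfrac34y,$$
and again $\phi(y)=1$. Thus $\phi=1$ on $(g/3,c]$, which gives
$$\int_0^c\phi\ \ge\ s(c)+\tfrac23g.\tag{A.2}$$

Since $s(c)\ge c/4$, inequality (4.2) implies that $T\,t(b)\le(g+t(b))(1+4b/c)$ for every $b\ge0$. The last factor equals $5$ for $b=c$, and it is at most $17\tau$ for $b=4\tau c$. As $T\ge1000\tau$, we obtain
$$t(c)\le\frac{5g}{983\,\tau},\qquad t(4\tau c)\le\frac{17g}{983}.$$
By Fubini's theorem,
$$\int_0^c\psi\circ\pi\le\int_0^\infty J(\zeta)\,dt(\zeta),\qquad J(\zeta)=\int_0^c\frac4{\pi(y)}\,\mathbf 1\{\zeta/4\le\pi(y)\le4\zeta\}\,dy.$$
The integrand in $J$ is at most $16/\zeta$, and it vanishes unless $y\le4\tau\zeta$ and $\zeta\le4\tau c$. Hence $J\le64\tau$ on $(0,c]$, $J\le16$ on $(c,4\tau c]$, and $J=0$ beyond $4\tau c$. Therefore
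$$\int_0^c\psi\circ\pi\le64\tau\,t(c)+16\,t(4\tau c)\le\tfrac{592}{983}g\le\tfrac23g.\tag{A.3}$$
Finally, $\chi\ge\min(\phi,1-\psi\circ\pi)\ge\phi-\psi\circ\pi$. The result follows from (A.2) and (A.3). $\square$

### A.6 Proof of Lemma 11

Write $b=qj+h$ with $0\le h<j$, so that $q\ge2$. If $T\le q$, mutually orthogonal projections give the error $j/T-j^2/b\le\Phi_T(j,j')$. If $T\ge q+3$, then $T\ge b/j+b/j'=b^2/(jj')$. Corollary 7, in dimension $b$ and rank $j$, then gives error zero.

It remains to consider $T\in\{q+1,q+2\}$. Split $\mathbb R^b$ into $h$ blocks of dimension $q+1$ and $j-h$ blocks of dimension $q$. In each block take a tight frame of $T$ unit vectors, which exists because the dimension is at most $T$. Let $P_\nu$ be the projection onto the span of the $\nu$-th vectors of all the blocks. The error of their average is
$$\eta=\frac h{q+1}+\frac{j-h}q-\frac{j^2}b=\frac{h(j-h)}{q(q+1)b}.$$
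We may assume that $h\ge1$, and hence $j\ge2$. Since $T\le q+2$, it suffices to find $i\in\{0,\dots,j\}$ with $v(i)\ge\eta$, where
$$v(i)=\frac i{q+2}-\frac{i^2}{i+j'}=\frac{i\,(j'-(q+1)i)}{(q+2)(i+j')}.$$

Suppose that $q\ge3$. As $j'=(q-1)j+h$, we have
$$j'^2-(q+1)^2\ge(2j-3)(2j+5)\ge\tfrac53j^2\ge\frac{4h(j-h)(q+2)}q.$$
Let $i$ be an integer nearest to $j'/(2q+2)$. Then $i\le j$, so $i+j'\le b$ and
$$v(i)\ge\frac{j'^2-(q+1)^2}{4(q+1)(q+2)b}\ge\eta.$$

Suppose now that $q=2$, so that $j'=j+h$. Then $h(j-h)\le j'^2/8$ and $b\ge3j'/2$, hence $\eta\le j'/72$. If $j'\ge5$, take $i=\lfloor j'/5\rfloor\le j$ and let $\xi=i/j'\in[\frac1{10},\frac15]$. The inequality $v(i)\ge j'/72$ is equivalent to $54\xi^2-17\xi+1\le0$. This holds at both endpoints of the interval, and hence throughout it.

If $j'\le4$, then $(j,h)$ is $(3,1)$ or $(2,1)$. In the first case $v(1)=\frac1{20}>\frac1{21}=\eta$. In the second case $\eta=\frac1{30}<\frac1{12}\le\Phi_3(2,3)$, which settles $T=3$.

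The only case left is $j=2$, $b=5$, $T=4$. Here we obtain error zero by the complement construction of [6]. Take the four planes in $\mathbb R^3$ orthogonal to the vertices of a regular tetrahedron centered at zero. Orthonormal bases of these planes form a $3\times8$ matrix $C$ with $CC^\top=\frac83I$. The matrix $\frac35(\frac83I-C^\top C)$ is $\frac85$ times a projection of rank five, and its four diagonal $2\times2$ blocks equal $I$. It is therefore the Gram matrix of four orthonormal pairs in $\mathbb R^5$, whose projections sum to $\frac85I$. Their average is $\frac25I$. $\square$

### A.7 Proof of Proposition 13

Divide the coordinates into four groups of size $k/2$, and let $m_i(X)$ be the mean of the diagonal entries of $X$ in group $i$. Set $u=m_1-m_2$, $v=m_3-m_4$, $\epsilon=1/(T+1)$ and
$$f(X)=\frac{Lk}4\Big(\frac{(u+v)^2}4-\epsilon(u-v)\Big)-L\operatorname{tr}X.$$
The gradient of $u+v$ has squared norm $8/k$, so $f$ is convex and $L$-smooth.

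Consider a point where $u=v=y$ and $\epsilon<|y|\le1$. There $-\nabla f$ is diagonal, with the positive entries
$$L-\tfrac L2(y-\epsilon),\quad L+\tfrac L2(y-\epsilon),\quad L-\tfrac L2(y+\epsilon),\quad L+\tfrac L2(y+\epsilon)$$
on the four groups. The linear oracle has a unique solution: the projection onto groups 2 and 4 if $y>0$, and onto groups 1 and 3 if $y<0$. This atom has trace $k$ and $u=v=-\operatorname{sign}(y)$.

Start at the projection onto groups 1 and 3. By induction, for $\nu\le T$ the $\nu$-th iterate has trace $k$ and $u=v=y_\nu$, where
$$y_0=1,\qquad y_{\nu+1}=\frac{\nu y_\nu-2\operatorname{sign}(y_\nu)}{\nu+2}.$$
Indeed, this recursion gives $y_\nu=1/(\nu+1)$ for even $\nu$ and $y_\nu=-1/\nu$ for odd $\nu$, so $|y_\nu|>\epsilon$ for all $\nu<T$.

The value of $f$ at the $T$-th iterate is therefore at least $-Lk$. At the projection onto groups 1 and 4 we have $u=1$ and $v=-1$, and the value is $-Lk-Lk\epsilon/2$. The error is thus at least $Lk/(2T+2)$. $\square$
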